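# Density-Aware Private Word Substitution Through Randomized Response on 2d Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Private word substitution is difficult to calibrate because embedding spaces have both dense and sparse regions. The truncated Gumbel mechanism of Xu et al. (2020) responds by choosing among roughly $\ln n$ nearest neighbors in a vocabulary of $n$ words. In this paper, we ask how long this candidate list must be if privacy also follows the density, so that every word is indistinguishable from its $k$ nearest neighbors. For arbitrary vocabularies in $\mathbb R^d$ and fixed parameters, we show: (1) under approximate privacy, a list of length logarithmic in the spread of the embedding is sufficient, and in general necessary, to contain the output with probability close to one; (2) lists of constant length always attain nearly the success probability of randomized response on $2d$ symbols, and sublinear lists do essentially no better in the worst case; and (3) pure privacy needs lists of polynomial length. Our mechanism rests on a new decomposition of nearest neighbor graphs.

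## 1 Introduction

A common way to privatize text is to replace each word with a random word that is close to it in an embedding space (Feyisetan et al., 2020a). When the noise has a single Euclidean scale, words in sparse regions are rarely replaced, while words in dense regions are replaced by unrelated ones.

Xu et al. (2020) address this by counting neighbors. Their mechanism draws a Poisson number of nearest neighbors, with mean $\ln n$, and selects one using truncated Gumbel noise. The mean is chosen heuristically. The privacy guarantee remains Euclidean, and is stated only for $\epsilon\Delta_0>2(1+\ln n)$, where $\Delta_0$ is the minimum distance between words. In that range, even randomized response that retains the word with probability $1-1/n$ is private.

However, no Euclidean guarantee at a fixed $\epsilon$ can coexist with short lists on every vocabulary. Shrinking the embedding preserves all lists and forces the mechanism to become nearly constant. It is therefore natural to measure both privacy and utility in neighbors:

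> If every word must be indistinguishable from its $k$ nearest neighbors, how often can its substitute be one of its $K$ nearest neighbors?

We answer this with no assumption on the density. Our contributions are as follows:

- We show that $K=O(\log\Phi)$ suffices for success probability close to one, where $\Phi$ is the ratio of the largest to the smallest distance, and that this order is necessary. For polynomial $\Phi$, the heuristic length $\ln n$ thus has the right order.
- We show that a constant $K$ nearly attains the success probability $\frac{e^\epsilon+(2d-1)\delta}{e^\epsilon+2d-1}$ on every vocabulary. For large $k$ and any $K=o(n)$, this is optimal when protection extends over three or more hops of the neighbor graph. For one or two hops, it is optimal up to a factor $1+O(e^\epsilon/d)$.
- We determine the dependence of $K$ on $\delta$ up to an absolute constant in the exponent, and separate pure from approximate privacy.

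## 2 Related Work

**Density-Aware Privacy.** Elastic metrics (Chatzikokolakis et al., 2015) and semi-local privacy (Kroshnin and Suvorikova, 2026) shrink the protected region where data are dense. For text, Feyisetan et al. (2020b) pose density-dependent calibration as a research challenge, and Chen et al. (2023) protect words that share an output set. The closest work is that of Bollegala et al. (2023), whose privacy definition we adopt. They calibrate Gaussian noise to the longest edge in each component of the neighbor graph and evaluate utility empirically.

**Neighbor Rank as Utility.** Asghar et al. (2026) measure how often the multivariate Laplace mechanism returns one of the 100 nearest other words, and explain why this is rare in high dimension. We know of no earlier bounds on the best achievable output rank under neighbor-based privacy.

**Geometry of Neighbor Graphs.** These graphs have bounded degree (Stone, 1977) and small separators (Miller et al., 1997; Har-Peled, 2011). Consequently, they can be cut into bounded pieces at small cost (see Schibler et al., 2025). This does not control rank: one of two adjacent words can have much of the vocabulary closer to it than the other. Our new step is to find, for each piece, $2d$ words that have bounded rank for nearly all its members between them. It is related in spirit to the lemma of Benjamini and Schramm (2001) that most points of a finite set see at most one accumulation point.

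## 3 Technical Preliminaries

**Neighbor Lists.** A vocabulary is a set $\mathcal W\subset\mathbb R^d$ of $n$ words, with $d\ge2$. Its diameter is $\Delta$ and its *spread* is $\Phi=\Delta/\Delta_0$. The list $N_k(x)$ contains the $k$ words nearest to $x$, including $x$, with ties broken arbitrarily. For $k\geq2$, the neighbor graph joins $x$ and $y$ if either lies in the other's $k$-list. Distances in this graph are counted in *hops*. We write $B(x,r)$ for a closed Euclidean ball and put $D=6^dk$.

**Definition 1.** Let $\epsilon>0$, $0\le\delta<1$, and let $h\ge1$ be an integer. A randomized mechanism $M:\mathcal W\to\mathcal W$ is *$(k,h,\epsilon,\delta)$-private* if
$$\Pr[M(x)\in Y]\le e^\epsilon\Pr[M(x')\in Y]+\delta$$
for all $Y\subseteq\mathcal W$ and all $x,x'$ at most $h$ hops apart. Its *success probability* is
$$U_K(M)=\frac1n\sum_{x\in\mathcal W}\Pr[M(x)\in N_K(x)].$$

We say *private* when the parameters are understood. The case $h=1$ is the definition of Bollegala et al. (2023) with their similarity threshold set to zero. If also $\delta=0$, it is metric differential privacy for the hop metric. By iteration, words within $jh$ hops are $(j\epsilon,\delta_j)$-indistinguishable, where
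$$\delta_j=\delta\sum_{i=0}^{j-1}e^{i\epsilon}.$$

**Randomized Response.** Randomized response on $q$ symbols (after Warner, 1965) reports the true symbol with probability
$$p_q=\frac{e^\epsilon+(q-1)\delta}{e^\epsilon+q-1},$$
and otherwise reports a uniformly random other symbol. Any two inputs are $(\epsilon,\delta)$-indistinguishable, and $p_1=1$.

**Fading Sequence.** For $\delta>0$, let $\lambda$ be the least integer with $\delta_\lambda\ge1/2$. Then $\lambda\le2+\ln(1/\delta)/\epsilon$. For $0\le j\le\lambda$, put
$$a_j=\min(\delta_j,1/2),\qquad a_{2\lambda-j}=1-a_j.$$
This sequence rises from $0$ to $1$, as in private partition selection (Desfontaines et al., 2022).

## 4 Overview of our Approach

We divide most of the vocabulary into pieces that are many hops apart, and give each piece a short menu of outputs.

**Theorem 1.** *Let $L\ge1$ be an integer and $0<\gamma\le1/2$. Put*
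$$J=\lceil 3d/\gamma\rceil,\qquad m_0=\big\lceil D^{L+1}(4JL)^d/\gamma\big\rceil,\qquad A=(120d)^{2d}/\gamma^2.$$
*Let $m\ge m_0$ and $K$ be integers with $Am\le K\le n$. There are at most $n/m$ subsets of $\mathcal W$, called pieces, that are pairwise more than $L$ hops apart. Each has a menu of at most $2d$ words, and all but $5\gamma n$ words $x$ lie in a piece whose menu meets $N_K(x)$.*

*If $K\ge Am\log_2(2\Phi)$, menus of one word suffice.*

When a piece is far from every much denser region, one of its own words is a good substitute for all its members. The difficult pieces surround a tiny, heavily populated cluster. Place that cluster at the origin. A substitute $y$ for $x$ must then be closer to $x$ than the cluster is. If $|y|\ll|x|$, this says roughly that $x$ and $y$ form an acute angle. At most $2d$ directions are pairwise non-acute, so a greedy menu stops at $2d$ words. The proof is in Appendices B and C.

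## 5 Menu Mechanism

Let $\delta>0$. We apply Theorem 1 with $L=(4\lambda+1)h$ and pad every menu by repetition to exactly $q$ entries, where $q=2d$ or $q=1$. Each word $x$ in a piece *prefers* a menu entry in $N_K(x)$ if there is one, and an arbitrary entry otherwise. We also fix a default word $w_0$. All of these choices depend only on the public vocabulary.

> **Algorithm 1: Menu Mechanism.** Input: a word $x$.
> 1. If no piece is within $2\lambda h$ hops of $x$, return $w_0$.
> 2. Let $P$ be the unique such piece, and let $j=\lceil \mathrm{hops}(x,P)/h\rceil$.
> 3. If $j=0$, return randomized response over the menu of $P$, applied to the preferred entry of $x$.
> 4. Otherwise, with probability $a_{2\lambda+1-j}$ return a uniform entry of that menu, and else return $w_0$.

Step 4 fades each menu out before the next one begins. Every word is therefore protected, including those outside the pieces (Appendix A).

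## 6 Results

We organize the results around three questions:

- **Q1** How long must the list be for success probability close to one?
- **Q2** What can be achieved without a bound on the spread?
- **Q3** What is the cost of making $\delta$ small, or zero?

Throughout, $0<\eta\le1/2$, and $C$ denotes an absolute constant. Asymptotic statements keep $d,k,h,\epsilon,\eta$ fixed. For $\delta>0$, put
$$K_0=D^{15h\lambda}(d/\eta)^{Cd},$$
which does not depend on the vocabulary.

### 6.1 List Length Analysis (Q1)

**Theorem 2.**

*(a) If $\delta>0$ and $K\ge K_0\log_2(2\Phi)$, the vocabulary has a private mechanism with $U_K\ge1-\eta$.*

*(b) Let $k>6d$ and $h\ge4$. There are arbitrarily large vocabularies with $\Phi\le n^{O(1)}$ on which every private mechanism satisfies*
$$1-U_K\ \ge\ (1-p_{2d-2})\Big(1-\frac{6d}{k}-O\Big(\frac K{\ln n}\Big)\Big).$$

For $h<4$, part (b) applies with $(4\epsilon,\delta_4)$ in place of $(\epsilon,\delta)$, provided $\delta_4<1$.

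### 6.2 Success Probability Analysis (Q2)

**Theorem 3.**

*(a) If $\delta>0$ and $K\ge K_0$, every vocabulary has a private mechanism with $U_K\ge(1-\eta)p_{2d}$.*

*(b) Let $k\ge6d$ and $h\ge3$. There are arbitrarily large vocabularies on which every private mechanism satisfies, for all $K$,*
$$U_K\le p_{2d}+\frac{6d}k+\frac{2dK}n.$$

*(c) For every $h\ge1$, statement (b) holds with $\delta+e^\epsilon/(2d-2)$ in place of $p_{2d}$.*

Thus, for $\delta>0$, $h\geq3$ and large $k$, the worst-case optimum is essentially $p_{2d}$ whether $K=\ln n$ or $K=n/\ln n$. The bounds are also close for $h=1$. With $d=300$, $\epsilon=1$, and negligible $\delta$ and $d/k$, the limiting optimum lies between $0.00451$ and $0.00455$.

### 6.3 Pure and Approximate Privacy (Q3)

Let $\mu=h\ln D/\epsilon$, which is of order $h(d+\ln k)/\epsilon$. Then $K_0=O(\delta^{-15\mu})$.

**Theorem 4.**

*(a) For all sufficiently large $n$, Theorems 2(a) and 3(a) hold with $\delta=0$ and $K_0=n^{1-1/(1+31\mu)}$.*

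*Suppose now that $k\ge3$ and $\mu\ge C$. There are vocabularies of polynomial spread on which the best private mechanism has:*

*(b) $U_K\to0$ as $n\to\infty$, if $\delta=0$ and $K\le n^{1-C/\mu}$;*

*(c) $U_K\to0$ as $\delta\to0$, if $K\le\delta^{-\mu/C}$. Here the vocabulary depends on $\delta$.*

In the range of (b), no mechanism that usually stays within $O(\ln n)$ neighbors is purely private on every vocabulary, whatever noise it uses.

## 7 Discussion and Conclusion

We studied word substitution when both privacy and utility are measured in neighbors. Logarithmic lists have the right order for polynomial spread, but only under approximate privacy. Without a bound on the spread, the problem behaves like randomized response on $2d$ symbols.

These are worst-case results. At $d=300$, the constant $K_0$ exceeds the size of any real vocabulary, and Theorem 4(c) shows that exponential dependence on $d$ is unavoidable in general.

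Averaging the utility over words is also necessary. Take the origin and $k-1$ distinct unit vectors, each followed by $K-1$ words just beyond it on its ray. The unit vectors are adjacent to the origin and have disjoint $K$-lists. One of them therefore succeeds with probability at most $\delta+e^\epsilon/(k-1)$.

Two questions remain: 1) the exact constant in Theorem 3 for $h=1,2$; and 2) which measurable properties of trained embeddings allow a smaller $K_0$.

## A Privacy Proof for the Menu Mechanism

**Lemma 1.** *Algorithm 1 is $(k,h,\epsilon,\delta)$-private.*

*Proof.* For $j<\lambda$, we have
$$0\le a_{j+1}-a_j\le(e^\epsilon-1)a_j+\delta\le(e^\epsilon-1)(1-a_{j+1})+\delta.$$
Hence coins with biases $a_j$ and $a_{j+1}$ are $(\epsilon,\delta)$-indistinguishable. By symmetry, this holds for all $j<2\lambda$.

Let $x,x'$ be within $h$ hops. Pieces are more than $(4\lambda+1)h$ hops apart, so at most one piece is within $2\lambda h$ hops of $\{x,x'\}$. If there is none, both outputs are $w_0$. Otherwise, the indices $j,j'$ relative to that piece differ by at most one. We regard Step 1 as Step 4 with index $2\lambda+1$ and bias $a_0=0$.

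- If $j=j'=0$, both words use randomized response over the same menu.
- If $\{j,j'\}=\{0,1\}$, one word returns a uniform entry. This law is the average of the $q$ randomized response laws, so it is $(\epsilon,\delta)$-indistinguishable from each of them.
- If $j,j'\ge1$, the outputs are the same post-processing of indistinguishable coins. ∎

*Proof of Theorems 2(a) and 3(a).* Assume $K\le n$, since otherwise a constant mechanism suffices. Apply Theorem 1 with $\gamma=\eta/6$ and $m=m_0$. Since $L^d\le D^L$ and $L\le5h\lambda$, we have $Am_0\le K_0$. Algorithm 1 gives $U_K\ge(1-5\gamma)p_q$, with $q=1$ and $q=2d$ respectively. ∎

*Proof of Theorem 4(a).* Let $\beta=1/(1+31\mu)$ and $m=\lfloor n^{1-\beta}/A\rfloor$. Construct the mechanism $M$ with $\delta'=n^{-2\beta}$ in place of $\delta$. Then $m_0=O(n^{30\beta\mu})$, while $1-\beta=31\beta\mu$. Hence $m\ge m_0$ for large $n$.

The range $Y$ of $M$ has size at most $2dn/m+1=O(n^\beta)$. We use the standard device of mixing with the uniform law: $M'$ runs $M$ with probability $1-\gamma$, and otherwise returns a uniform element of $Y$. For every $y\in Y$ and all $x,x'$ within $h$ hops,
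$$\Pr[M'(x)=y]-e^\epsilon\Pr[M'(x')=y]\le\delta'-\frac{(e^\epsilon-1)\gamma}{|Y|},$$
which is negative for large $n$. Thus $M'$ is purely private. Since $p_q$ is nondecreasing in $\delta$, its success probability is at least $(1-6\gamma)p_q$, with $p_q$ evaluated at $\delta=0$. ∎

## B Fraction of Discarded Words

We use the standard volume bound: a ball of radius $\Lambda r$ is covered by at most $(1+2\Lambda)^d$ open balls of radius $r$. Let $\rho(x)=\max_{y\in N_k(x)}|x-y|$. The next lemma is the cone argument of Stone (1977).

**Lemma 2.** *Each $z\in\mathbb R^d$ lies in at most $5^dk$ of the balls $B(x,\rho(x))$. At most $D^L$ words are within $L$ hops of any word.*

*Proof.* Cover the unit sphere by $5^d$ open balls of radius $1/2$. This gives $5^d$ cones at $z$, within which all angles are below $60^\circ$. Suppose a cone contains $k$ words other than $z$ whose balls contain $z$. Let $x$ be the one farthest from $z$. All $k$ are then at distance less than $|x-z|\le\rho(x)$ from $x$, a contradiction.

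This proves the first claim. It follows that at most $k+5^dk\le D$ words are within one hop of any word. ∎

We form pieces by repeatedly removing a smallest heavy ball, as in Carmi et al. (2005) and Har-Peled (2011). The boundary is chosen by region growing.

**Lemma 3.** *With the parameters of Theorem 1, there are at most $n/m$ nonempty pieces $P$, with radii $r(P)>0$, such that:*

*(i) they are pairwise more than $L$ hops apart and omit at most $2\gamma n+m$ words;*

*(ii) $\operatorname{diam}P\le4r(P)$;*

*(iii) for $r>0$ and $\Lambda\ge1$, every ball of radius $\Lambda r$ contains at most $(3\Lambda)^dm$ words from pieces of radius at least $r$.*

*Proof.* Start with $V=\mathcal W$. While $|V|\ge m$, take a smallest ball $B(o,r)$ containing at least $m$ words of $V$. No open ball of radius $r$ contains $m$ words of $V$.

Put $B_j=B(o,(1+j/J)r)$ and $V_j=V\cap B_j$. Then $|V_0|\ge m$ and $|V_J|\le5^dm$. Since $(1+\gamma)^J\ge2^{\gamma J}>5^d$, some $j<J$ has $|V_{j+1}|\le(1+\gamma)|V_j|$.

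Call $x\in V_j$ *exposed* if some word of $\mathcal W$ outside $B_{j+1}$ is within $L$ hops of it. Let $P$ consist of the unexposed words of $V_j$, set $r(P)=r$, and delete $V_{j+1}$ from $V$.

To count exposed words, follow such a path until it first leaves $B_{j+1}$. It contains an edge longer than $\ell=r/(JL)$ with an endpoint in $B(o,2r)$. One endpoint $z$ of this edge has the other in its list. Thus $\rho(z)>\ell$, and $B(z,\rho(z))$ meets $B(o,2r)$. It therefore contains a ball of radius $\ell$ inside $B(o,2r+2\ell)$.

By Lemma 2 and a comparison of volumes, there are at most $5^dk(2JL+2)^d\le D(4JL)^d$ such words $z$. Each exposed word is within $L$ hops of one of them. The number of exposed words is thus at most
$$D^{L+1}(4JL)^d\le\gamma m\le\gamma|V_j|.$$

Each step therefore deletes at least $m$ words, creates a nonempty piece, and omits at most $2\gamma|V_j|$ words. Fewer than $m$ words remain at the end. Later pieces lie outside $B_{j+1}$, so they are more than $L$ hops from $P$. This proves (i), and (ii) is immediate.

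For (iii), consider the first step whose radius is at least $r$. At that time $V$ contains all the pieces in question, and each open ball of radius $r$ contains fewer than $m$ of its words. The covering bound finishes the proof. ∎

## C Utility Analysis vs. Density of the Embedding Space

We need two geometric facts. The first is a robust form of Rankin's (1955) bound, proved by the method of Delsarte et al. (1977).

**Lemma 4.** *At most $2d$ unit vectors in $\mathbb R^d$ can have all pairwise inner products at most $\kappa=1/(4d^2)$.*

*Proof.* Suppose there are $N=2d+1$ such vectors, with Gram matrix $G$. Then $\sum_{i,j}G_{ij}\ge0$ and $\sum_{i,j}G_{ij}^2\ge(\operatorname{tr}G)^2/d=N^2/d$. Since $t+t^2<2\kappa$ on $[-1,\kappa]$,
$$\frac{N^2}d\le\sum_{i,j}(G_{ij}+G_{ij}^2)<2N+4d\kappa N=\frac{N^2}d,$$
a contradiction. ∎

**Lemma 5.** *For a finite nonempty $S\subset\mathbb R^d$, there is a family of at most $2|S|$ balls, possibly of radius zero, such that every nonempty $T\subseteq S$ lies in one of radius at most $7\operatorname{diam}T$.*

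*Proof.* Order $S$ as $s_1,s_2,\dots$ by farthest-first traversal (Gonzalez, 1985). Let $\ell_i$ be the distance from $s_i$ to its predecessors, with $\ell_1=\infty$. These distances are nonincreasing. Take all singletons and the balls $B(s_i,4\ell_i)$ for $i\ge2$.

Suppose $x,y\in T$ realize the diameter $t>0$. Every point of $S$ is at distance less than $t/3$ from the prefix $\{s_i:\ell_i\ge t/3\}$. Choose such prefix points $x',y'$ for $x,y$. They are distinct, and $|x'-y'|<5t/3$. The later of the two, $s_i$, has $t/3\le\ell_i<5t/3$. Hence $T\subseteq B(s_i,4t/3)\subseteq B(s_i,4\ell_i)$, and $4\ell_i<7t$. ∎

*Proof of Theorem 1.* Take the pieces of Lemma 3. For $x\in P$, write $r(x)=r(P)$.

**Poles.** A sample of $\lceil(n/K)\ln(1/\gamma)\rceil$ independent uniform words misses a given $K$-list with probability at most $\gamma$. Hence there is a set $S$ of at most $n/(\gamma K)$ words, called *poles*, that meets $N_K(x)$ for all but $\gamma n$ words $x$.

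Let $f(x)=\operatorname{dist}(x,S)$. Say that a word $y$ *serves* $x$ if $|x-y|<f(x)$. If $N_K(x)$ contains a pole, it contains every word that serves $x$. It is therefore enough to choose menus that leave at most $\gamma n$ words of the pieces unserved. The total loss is then at most $(2\gamma n+m)+\gamma n+\gamma n\le5\gamma n$.

**Easy pieces.** Suppose some $y\in P$ has $f(y)>8r(P)$. For every $x\in P$,
$$|x-y|\le4r(P)<f(y)-4r(P)\le f(x),$$
so the menu $\{y\}$ serves all of $P$. Call the other pieces *hard*. Their words satisfy $f(x)\le8r(x)$.

**Menus of one word.** Fix a pole $s$ and an integer $0\le i\le\log_2\Phi$. Consider the words of hard pieces that have $s$ as a nearest pole and satisfy $2^i\Delta_0\le f(x)<2^{i+1}\Delta_0$. They have $r(x)\ge2^i\Delta_0/8$, so Lemma 3(iii) bounds their number by $48^dm$.

Including the poles themselves, hard pieces contain at most $2\cdot48^dm|S|\log_2(2\Phi)$ words. If $K\ge Am\log_2(2\Phi)$, this is at most $\gamma n$, and hard pieces can receive arbitrary one-word menus.

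**Menus of $2d$ words.** For a hard piece $P$, the set of poles nearest to its words has diameter at most $20r(P)$. Assign $P$ to a ball $B(s,\tau)$ from Lemma 5 that contains this set and has $\tau\le140r(P)$.

Let $Q$ be the union of all hard pieces assigned to one ball. These pieces will share a menu. Translate so that $s=0$. Every $x\in Q$ has $|x|\le f(x)+\tau\le148r(x)$, and so
$$f(x)\ge|x|-\tau,\qquad r(x)\ge\max(|x|,\tau)/148.\tag{1}$$

Put $R=2/\kappa=8d^2$. By (1) and Lemma 3(iii), each *band* $\{x\in Q:a\le|x|\le Ra\}$ with $a>0$ has at most $(444R)^dm$ words. The same bound holds for the *core* $\{x\in Q:|x|\le R\tau\}$, which has at most one word if $\tau=0$.

Scan the words of $Q$ outside the core in nondecreasing order of norm. Add a word to the menu if its direction has inner product at most $\kappa$ with the direction of every word already there. By Lemma 4, the menu has at most $2d$ words.

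Let $x\in Q$ lie outside the core and outside the bands with $a=|y|$ for menu words $y$. Then $x$ was rejected. Some earlier menu word $y$ therefore satisfies
$$\langle x,y\rangle>\kappa|x||y|,\qquad |x|>R|y|,\qquad |y|>R\tau.$$
It follows that
$$|x-y|^2<|x|^2-2\kappa|x||y|+|y|^2<|x|^2-\kappa|x||y|\le\big(|x|-|y|/R\big)^2.$$
Thus $|x-y|<|x|-\tau\le f(x)$, and $y$ serves $x$.

There are at most $2|S|$ sets $Q$, so the number of unserved words is at most
$$2|S|(2d+1)(444R)^dm\le\frac{(4d+2)(3552d^2)^d}{\gamma A}\,n\le\gamma n.$$
The last step uses $4d+2\le4^d$. ∎

## D Limits on the Success Probability

We prove Theorems 2(b), 3(b) and 3(c) from a common template.

**Layered vocabularies.** There are $H$ nested levels and $q\le2d$ disjoint classes. Each level contains $a\le3d$ *connectors*, which may belong to a class, and $b=\lfloor(k-a)/q\rfloor\ge1$ *ordinary* words of each class. A level has between $k/2$ and $k$ words, so connectors form at most a $6d/k$ fraction of the vocabulary. Each connector has specified *targets* on its own level. We require:

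- **(P1)** An ordinary word is strictly closer to every ordinary word of its class on its own or an inner level than to any word outside its class.
- **(P2)** A connector is strictly closer to its targets than to any word on another level.

We place the $b$ ordinary words of each class and level at a single point. Both properties are strict, so they survive a small perturbation that makes the words distinct.

By (P2), connectors are adjacent to their targets. By (P1), the $K$-list of an ordinary word lies within its class, except possibly on the innermost $\lceil K/b\rceil-1$ levels. Those levels contain at most $2dK$ ordinary words.

On any other level, choose one ordinary word $x_u$ from each class $u$. Let $\pi_u$ be the probability that $M(x_u)$ lies in class $u$, and let $\bar\pi$ be the mean of the $\pi_u$. This bounds the mean success probability of the chosen words. If they are pairwise within $h$ hops, summing the probabilities of all classes over all $q$ inputs gives
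$$q\ge\sum_u\big(\pi_u+(q-1)e^{-\epsilon}(\pi_u-\delta)\big),\quad\text{so}\quad\bar\pi\le p_q.\tag{2}$$
If instead they have a common neighbor, comparing each with that neighbor gives
$$\bar\pi\le\delta+e^\epsilon/q.\tag{3}$$
Averaging over the choices, these bounds hold for the mean success probability of all ordinary words on the level.

To check (P1) and (P2), we use the *gain*
$$g_x(y)=|x|^2-|x-y|^2=2\langle x,y\rangle-|y|^2.$$
Closer words have larger gain, and the gain is negative when $|y|>2|x|$.

*Proof of Theorem 3(b).* The classes are the $2d$ vectors $u=\pm e_i$. Let $T_1=1/(10d)$, $t_l=T_l^3$ and $T_{l+1}=t_l^3$. Level $l$ has its ordinary words at $t_lu$. Its six connectors are
$$c=T_lu+\sigma t_l\mathbf 1,\qquad u\in\{e_1,-e_1,e_2\},\quad\sigma=\pm1,$$
where $\mathbf 1$ is the all-ones vector. This connector has class $u$, and $T_l/2\le|c|\le2T_l$. Its targets are its twin with the opposite $\sigma$, the ordinary words of class $u$, and those of the classes $\sigma e_i\ne-u$.

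For (P1), let $x=t_ju$. Ordinary words of its class on levels $l\ge j$ have positive gain, and ordinary words of other classes have negative gain. A connector of another class, on any level $l$, has gain at most $2t_l-T_l^2/4<0$.

For (P2), the three kinds of targets have gains at least $T_l^2/4-4dt_l^2$, $\;2T_lt_l-3t_l^2$ and $t_l^2$, respectively. All three are at least $t_l^2$. Words on inner levels have gain at most $4T_{l+1}<t_l^2$, and words on outer levels have negative gain.

The twins of class $u$ are adjacent, and between them they are adjacent to all ordinary words on their level outside class $-u$. Given two classes, one of the three choices of $u$ has $-u$ different from both. Thus all ordinary words on a level are within three hops, and (2) applies. ∎

*Proof of Theorem 3(c).* The classes are the $2d-2$ vectors $u=\pm e_i$ with $i<d$. Let $r_1=1$ and $r_{l+1}=16r_l^4$. Writing $r=r_l$, level $l$ has its ordinary words at $4r^2u+2re_d$. It has one connector $16r^4e_d$, which has no class and targets all of them. Words on inner levels have norm at most $r$ and a nonnegative last coordinate.

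Seen from an ordinary word, words of its class on the same or an inner level have gain at least $20r^2$. Other inner words have gain at most $4r^2$, and all remaining words have negative gain. This gives (P1).

Seen from the connector, targets have gain $64r^5-16r^4-4r^2\ge44r^5$. Inner words have gain at most $32r^5$, and outer words have negative gain. This gives (P2), and (3) applies. ∎

*Proof of Theorem 2(b).* Use the same $2d-2$ classes. With $t=5^l$, level $l$ has its ordinary words at $tu$. It has a connector $te_d$ with no class or targets. For each $u$, it also has a connector $t(u+e_d)$ of class $u$, which targets the words at $tu$ and $te_d$.

Seen from an ordinary word, ordinary words of its class on the same or an inner level have positive gain, and words outside its class have negative gain. Seen from $t(u+e_d)$, targets have gain $t^2$, inner words have gain at most $4t^2/5$, and outer words have negative gain. Thus (P1) and (P2) hold. Ordinary words on a level are within four hops, so (2) applies.

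Take $5^H$ translates by consecutive multiples of $10\cdot5^He_1$, each with its own classes and levels. Both properties persist. Now $\ln n=O(H)$, and the exceptional words form a fraction at most $6d/k+K/H$.

Before perturbation, all coordinates are integers and the diameter is $O(25^H)$. Unequal squared distances differ by at least one, so perturbations of size a small constant times $25^{-H}$ preserve both properties. Spacing coincident words evenly at this scale gives $\Phi=O(625^H)\le n^{O(1)}$. ∎

## E Limits on Pure and Nearly Pure Privacy

We prove Theorem 4(b,c) by embedding a rapidly branching tree in the neighbor graph and applying a packing argument (cf. Hardt and Talwar, 2010).

**Branching directions.** There is a set $V$ of nonnegative unit vectors, with pairwise inner products below $1/2$, such that $|V|\ge\max(2,2^{\lfloor d/16\rfloor})$. For $d<16$, take $e_1,e_2$. Otherwise, let $s=\lfloor d/16\rfloor$. A random $s$-subset of the coordinates meets a fixed one in at least $s/2$ elements with probability at most $2^s16^{-s/2}=2^{-s}$. Greedy selection of normalized indicator vectors therefore gives $V$.

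Put $b=(k-2)|V|\geq2$. Then $\ln b\ge c_0\ln D$ for an absolute constant $c_0>0$.

**The tree.** For each $v\in V$, choose $k-2$ distinct nonnegative unit vectors $w$ within $1/10$ of $v$. The points $0$, $v$ and $v+w$ are all distinct. Let $20\sigma\le1$ be their minimum distance, and define
$$\mathcal W_0=\{0\},\qquad\mathcal W_{t+1}=\{0\}\cup V\cup\bigcup_{v,w}(v+w+\sigma\mathcal W_t).$$
By induction, $\mathcal W_t$ consists of nonnegative vectors in $B(0,3)$. Each copy has diameter at most $6\sigma$ and is at distance at least $14\sigma$ from the other words. Hence, at every depth, the words of a copy are closer to each other than to any word outside it.

The list $N_k(v)$ consists of $v$, $0$ and the $k-2$ points $v+w$. Indeed, the last $k-1$ of these are at distance one from $v$, and all other words are farther:

- the other points of $V$, by the bound on inner products;
- the points $v+w+\sigma z$ with $z\ne0$, because $\langle w,z\rangle\ge0$;
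- the copies attached to $v'\ne v$, whose distance is at least $|2v'-v|-1/10-3\sigma>\sqrt3-1/4$.

The same holds inside each copy, so every word of $\mathcal W_H$ is within $2H$ hops of $0$. Since $1+|V|\le3(b-1)$, we have $b^H\le n\le4b^H$, and at most $3b^{H-t}$ words lie outside the $b^{H-t}$ copies of $\mathcal W_t$. The spread is at most $6\sigma^{-H}$, which is polynomial in $n$.

**Packing.** Let $K\le b^t$ and $j=\lceil2H/h\rceil$. A word in a copy $Y$ of $\mathcal W_t$ has its $K$-list inside $Y$. Its success probability is thus at most $e^{j\epsilon}\Pr[M(0)\in Y]+\delta_j$. Averaging over the disjoint copies gives
$$U_K(M)\le e^{j\epsilon}b^{t-H}+\delta_j+3b^{-t}.\tag{4}$$
Put $\theta=\epsilon/(h\ln b)\le1/(c_0\mu)$, so that $e^{j\epsilon}\le e^\epsilon b^{2\theta H}$. Take $C\geq9/c_0$. Then $\mu\ge C$ implies $\theta\le1/8$.

For (b), take $t=\lfloor(1-3\theta)H\rfloor$. For large $H$, we have $K\le n^{1-4\theta}\le b^t$. The right side of (4) is at most $e^\epsilon b^{-\theta H}+3b^{-t}$, which tends to zero.

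For (c), take $t=\lfloor\ln(1/\delta)/(8\theta\ln b)\rfloor$ and $H=2t$. For small $\delta$, we have $K\le\delta^{-1/(9\theta)}\le b^t$. Moreover,
$$e^{j\epsilon}\le e^\epsilon\min(b^{t/2},\delta^{-1/2}),\qquad \delta_j\le\frac{\delta e^{j\epsilon}}{e^\epsilon-1}=O(\sqrt\delta).$$
All three terms of (4) tend to zero as $\delta\to0$. ∎
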